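\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newcommand{\T}{^{\top}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\SR}{\mathrm{SR}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\hw}{\widehat{w}}
\newcommand{\hmu}{\widehat{\mu}}
\newcommand{\hy}{\widehat{y}}
\newcommand{\bs}{\bar{\sigma}}
\DeclareMathOperator*{\argmax}{arg\,max}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\begin{document}

\title{The Price of Stable ESG Scores: Exact Minimax Sharpe Ratios for Large Gaussian Portfolios with Known Covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}
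\maketitle

\begin{abstract}
An investor who fixes the mean of a portfolio's environmental, social, and governance (ESG) score may also cap its variance. We determine the worst-case cost of such a cap in out-of-sample Sharpe ratio (SR). The $p$ mean returns are learned from $T$ independent Gaussian observations with $p/T\to c$, while the return covariance and the ESG moments are known. The best compliant portfolio has SR at least $\theta$, and the unconstrained SR is at most $\Theta>\theta$. Without the cap, Wu, Lu and Yang (2026) attain $\theta^2/\sqrt{\theta^2+c}$. With the cap, we find the exact limiting minimax SR over all data-driven rules, and we give an explicit rule that attains it. The uncapped value survives if and only if $\theta^2/c\ge g:=(\sqrt5-1)/2$. If $\theta^2/c<g^5\approx0.090$ and $\Theta$ is large enough, no rule can guarantee a positive limiting SR. For the plug-in portfolio the corresponding threshold is $1/4$, and for ridge portfolios that use the ESG covariance as regularizer it is at least $1/9$, even with oracle tuning. In the worst case over all convex cone constraints, no rule improves on the better of the plug-in portfolio and cash, and a positive SR can be guaranteed if and only if $\theta^{-2}-\Theta^{-2}<4/c$.
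\end{abstract}

\section{Introduction}

In the mean-variance theory of \citet{markowitz}, an investor faces $p$ assets whose excess returns have mean $\mu$ and covariance $\Sigma$, and solves
\begin{equation}\label{eq:mv}
\max_{w}\; w\T\mu-\frac{\gamma}{2}w\T\Sigma w .
\end{equation}
The solution has the largest possible Sharpe ratio (SR). If $w$ is restricted to a convex cone, the solution has the largest SR in that cone.

Sustainable investment leads to such cones. The usual requirement is that the portfolio's environmental, social, and governance (ESG) score meet a target on average. Scores fluctuate, so an investor may also cap the variance of the portfolio's score. \citet{wly} point out that a constraint on ESG variance amounts to regularizing the return covariance by the ESG covariance. Their simulations find little financial benefit from this regularizer.

The difficulty is that $\mu$ must be learned from $T$ observations, with $p/T\to c>0$. Suppose that only a known ESG level constraint is imposed, and that the best compliant portfolio has SR $\theta$. Proposition~1 of \citet{wly} shows that their portfolio, regularized by a large multiple of the true $\Sigma$, has limiting out-of-sample (OOS) SR
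\begin{equation}\label{eq:phi}
\phi_c(\theta):=\frac{\theta^2}{\sqrt{\theta^2+c}} .
\end{equation}
A level constraint therefore matters only through $\theta$, and a positive $\theta$ always gives a positive OOS SR.

This paper asks how far \eqref{eq:phi} extends when the variance of the ESG score is capped as well. We allow every data-driven rule, and we let $\theta$ denote the oracle SR under both constraints. Any shortfall from \eqref{eq:phi} is then a purely statistical cost of the cap. Throughout, returns are Gaussian and the unconstrained SR is at most $\Theta>\theta$. The investor is told $\Sigma$ and the ESG moments, so the impossibility results also bind an investor who has to estimate them. The matching guarantees use this knowledge. Our contributions are as follows.
\begin{itemize}
\item[(1)] We compute the limiting minimax SR in the worst case over ESG variance caps, for all $(\theta,\Theta,c)$. A sample-splitting rule attains it without knowing $\theta$ or $\Theta$. The value equals \eqref{eq:phi} exactly when $\theta^2/c\ge g=(\sqrt5-1)/2$. It is zero when $\theta^2/c<g^5$ and $\Theta$ is large enough. The extra cost can arise only if one explicit ``central'' portfolio has a negative mean excess return.
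\item[(2)] We compute the exact worst case of the plug-in portfolio. To guarantee a positive SR for every $\Theta$, it needs $1/(4g^5)\approx2.77$ times as many observations as the optimal rule. We also construct a market in which oracle tuning of the ESG regularizer does not close the gap.
\item[(3)] We compute the limiting minimax SR in the worst case over all convex cones. Here the plug-in portfolio, or cash if that is better, is already optimal. A positive SR can be guaranteed exactly when $\lim T/p>(\theta^{-2}-\Theta^{-2})/4$.
\end{itemize}

The paper belongs to the literature on constrained portfolios under estimation error. \citet{pedersen} describe the population trade-off between SR and ESG level. \citet{jm}, \citet{demiguel} and \citet{fzy} show that weight constraints can limit the effect of estimation error. \citet{kz}, \citet{ao}, \citet{meng} and \citet{deng} analyze the OOS performance of specific estimated portfolios. The closest work is \citet{wly}, from which we take the model, the ESG variance constraint and the benchmark \eqref{eq:phi}. These papers evaluate particular procedures, whereas our bounds cover all of them.

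The paper also relates to decision theory in high dimensions. \citet{dnx} bound feasible Sharpe ratios through the posterior mean of returns, and we use the same device under cone constraints. \citet{gr} study linear optimization with many noisy coefficients. \citet{yy} determine the global minimax regret of linear stochastic optimization up to universal constants, in terms of Gaussian width, and show that the plug-in solution attains that rate. When $p/T\to c$, the regret and the oracle SR are of the same order, so even the sign of the attainable SR depends on those constants. Our rule borrows the blocking idea of \citet{ep}. Our hardest cones are built from the random spherical codes of \citet{shannon}. That a code above capacity behaves like a Gaussian prior in estimation is known \citep{mgs}, and we prove the version that we need.

Section~\ref{sec:problem} defines the constraints and the portfolios. Section~\ref{sec:asym} states the results, Section~\ref{sec:num} evaluates the formulas, and Section~\ref{sec:conc} concludes. All proofs are in the appendices.

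We write $\|\cdot\|$ for the Euclidean norm, $x_+=\max(x,0)$, and $\one$ for the vector of ones. For $\sigma\in[0,1]$ we put $\bs=\sqrt{1-\sigma^2}$. The Euclidean projection onto a closed convex cone $\cC$ is $\Pi_\cC$. It is characterized by $\Pi_\cC y\in\cC$, $y-\Pi_\cC y\perp\Pi_\cC y$, and $(y-\Pi_\cC y)\T w\le0$ for all $w\in\cC$. In particular, $\|\Pi_\cC y\|=\max\{y\T w:w\in\cC,\ \|w\|\le1\}$.

\section{ESG-Constrained Problem with a Variance Cap}\label{sec:problem}

Let the assets' ESG scores have mean $s$ and positive semidefinite covariance $\Omega$. For a target level $\bar s$, put $\tilde s=s-\bar s\one$. The standardized score of a portfolio $w$ has mean $w\T s/w\T\one$ and variance $w\T\Omega w/(w\T\one)^2$. Fixing the mean at $\bar s$ and capping the variance at $\delta>0$ gives the cone
\begin{equation}\label{eq:esg}
\cC=\bigl\{w:\ w\T\tilde s=0,\quad w\T\one\ge0,\quad w\T\Omega w\le\delta\,(w\T\one)^2\bigr\}.
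\end{equation}
We call \eqref{eq:esg} an \emph{ESG mandate} if some $w\in\cC$ satisfies the cap strictly. More generally, a \emph{mandate} is any nonzero closed convex cone. Define
\[
\SR(w)=\frac{w\T\mu}{\sqrt{w\T\Sigma w}},\qquad \SR(0)=0,\qquad \theta_\cC(\mu)=\max_{w\in\cC}\SR(w).
\]
The portfolio $w=0$ holds cash. With $\hmu$ the sample mean return, the \emph{plug-in portfolio} is
\begin{equation}\label{eq:pi}
\hw_{\rm PI}=\argmax_{w\in\cC}\; w\T\hmu-\frac\gamma2 w\T\Sigma w .
\end{equation}

\begin{remark}
Remark~1 of \citet{wly} constrains $w\T\Omega w$ for unnormalized weights. We constrain the variance of the standardized score, which is the stability measure reported in their numerical work. Under \eqref{eq:esg}, whenever $\Omega\hw_{\rm PI}\ne0$, the first-order conditions show that $\hw_{\rm PI}$ is proportional to
\begin{equation}\label{eq:ridge}
(\Sigma+\eta\Omega)^{-1}(\hmu+\zeta\tilde s+\xi\one)
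\end{equation}
for some $\eta\ge0$ and $\zeta,\xi\in\R$. This is their regularized portfolio with $Q=\Omega$, with the true covariance, and with one more multiplier for the normalization.
\end{remark}

To define a better rule, we first put the mandate in a standard form.

\begin{lemma}\label{lem:canon}
For an ESG mandate there are a $\Sigma$-orthonormal basis $e_0,\dots,e_d$ of $\{w:w\T\tilde s=0\}$ and numbers $\omega_i\ge0$ such that
\[
\cC=\Bigl\{te_0+\sum_{i=1}^d v_ie_i:\ t\ge\Bigl(\sum_{i=1}^d\omega_iv_i^2\Bigr)^{1/2}\Bigr\}.
\]
\end{lemma}

We call $e_0$ the \emph{central portfolio}. The \emph{block portfolio} $\hw_{\rm B}$ is computed in these coordinates, with $n=\lceil T^{1/5}\rceil$.
\begin{enumerate}
\item Split the sample into parts of sizes $T_1=T-T_2$ and $T_2=\lfloor T/n\rfloor$. Let $y_i$ and $y_i'$ be the average returns of $e_i$ in the first and second parts.
\item For $j=1,\dots,n^2$, let $I_j=\{i\ge1:(j-1)/n\le\sqrt{\omega_i}<j/n\}$, and discard empty blocks. Let $\mathcal V$ be the span of $e_0$ and the portfolios $\sum_{i\in I_j}y_ie_i$.
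\item Return the projection of $y'$ onto $\mathcal V\cap\cC$, scaled to unit variance if it is nonzero.
\end{enumerate}
The rule needs one eigendecomposition and one second-order cone program. It satisfies the mandate in every sample.

\section{Asymptotic Analysis}\label{sec:asym}

\begin{assumption}\label{as:1}
The excess returns $r_1,\dots,r_T$ are independent $\mathcal N(\mu,\Sigma)$ vectors with $\Sigma$ positive definite, and $p/T\to c\in(0,\infty)$.
\end{assumption}

\begin{assumption}\label{as:2}
The covariance $\Sigma$ and the mandate $\cC$ are known. For fixed $0<\theta<\Theta<\infty$, the unknown mean lies in
\[
\cM=\{\mu:\ \theta_\cC(\mu)\ge\theta,\ \ \mu\T\Sigma^{-1}\mu\le\Theta^2\}.
\]
\end{assumption}

No condition is placed on the spectra of $\Sigma$ and $\Omega$. A \emph{rule} is a measurable, possibly randomized, function of the returns with values in $\cC$. A history of ESG scores that is independent of the returns, as in \citet{wly}, is one form of randomization. For a family $\mathfrak F$ of mandates, define
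\[
V_T(\mathfrak F)=\inf_{\Sigma,\ \cC\in\mathfrak F}\ \sup_{\hw}\ \inf_{\mu\in\cM}\ \E\,\SR(\hw).
\]
Thus the rule may be tailored to $\Sigma$ and $\cC$. Put $\Delta=\sqrt{\Theta^2-\theta^2}$ and $\ell_c(a)=a-\phi_c(a)$, and let
\begin{equation}\label{eq:Gamma}
\Gamma=\Gamma(\theta,\Theta,c)=\max\bigl\{\sigma\ell_c(a):\ 0\le\sigma\le1,\ \ \theta\sigma\le a\le\theta\sigma+\Delta\bs\bigr\}.
\end{equation}

\begin{theorem}\label{thm:esg}
Under Assumptions \ref{as:1}--\ref{as:2},
\[
V_T(\textup{ESG mandates})\longrightarrow V_{\rm ESG}:=(\theta-\Gamma)_+ .
\]
The block portfolio satisfies $\E\,\SR(\hw_{\rm B})\ge V_{\rm ESG}-o(1)$, uniformly over $\Sigma$, ESG mandates and $\mu\in\cM$. The limit is unchanged if the infimum is restricted to $\Omega=I_p$ and the one-factor covariance $\Sigma=I_p+(1-1/p)\one\one\T$.
\end{theorem}

The hard markets satisfy Assumptions 2--5 of \citet{wly} with $Q=\Omega$. No choice of regularization matrix or tuning method that yields a compliant portfolio can guarantee more than $V_{\rm ESG}$ in them.

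\begin{corollary}\label{cor:golden}
Let $g=(\sqrt5-1)/2$.
\begin{enumerate}
\item[(i)] If $\theta^2\ge gc$, then $V_{\rm ESG}=\phi_c(\theta)$ for every $\Theta>\theta$.
\item[(ii)] If $\theta^2<gc$, then $V_{\rm ESG}<\phi_c(\theta)$ for every $\Theta>\theta$, and $V_{\rm ESG}$ decreases to $(\theta-\sqrt{g^5c})_+$ as $\Theta\to\infty$.
\item[(iii)] If $\theta^2<g^5c$, then $V_{\rm ESG}=0$ for all sufficiently large $\Theta$.
\end{enumerate}
\end{corollary}

In the hard markets, the cap forces the investor to hold the central portfolio in proportion to the size of any active position, and the central portfolio loses money. This cost is paid in full, while an active position with oracle SR $a$ earns only $\phi_c(a)$. The shortfall $\ell_c(a)$ peaks at $a^2=gc$, where it equals $\sqrt{g^5c}$. The next result shows that a losing central portfolio is necessary for any extra cost.

\begin{proposition}\label{prop:central}
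Under Assumptions \ref{as:1}--\ref{as:2}, $\E\,\SR(\hw_{\rm B})\ge\phi_c(\theta)-o(1)$, uniformly over ESG mandates and over $\mu\in\cM$ with $e_0\T\mu\ge0$.
\end{proposition}

We turn to the plug-in portfolio. For $\rho\in(0,1]$ and $S\in\R$, define
\begin{align}
G(\rho,S)&=\frac{(\theta\rho-S)_+^2}{\Delta^2}+\frac{(\theta/\rho-S)_+^2}{c}-(1-\rho^2),\notag\\
\psi=\psi(\theta,\Theta,c)&=\min\{S:\ G(\rho,S)\le0\text{ for some }\rho\in(0,1]\}.\label{eq:psi}
\end{align}
In the proofs, $\rho$ is the correlation between the estimated and oracle portfolios.

\begin{lemma}\label{lem:psi}
The minimum in \eqref{eq:psi} is attained. Every minimizing $\rho$ satisfies $\rho<1$, $G(\rho,\psi)=0$ and $\psi<\theta\rho$. Moreover, $\psi<\phi_c(\theta)$, and
\begin{equation}\label{eq:sign}
\psi>0\quad\Longleftrightarrow\quad \frac1{\theta^2}-\frac1{\Theta^2}<\frac4c .
\end{equation}
As $\Theta\to\infty$, $\psi$ decreases to $\min_{0<\rho\le1}\{\theta/\rho-\sqrt{c(1-\rho^2)}\}$.
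\end{lemma}

\begin{theorem}\label{thm:pi}
Under Assumptions \ref{as:1}--\ref{as:2}, $\SR(\hw_{\rm PI})\ge\psi-o_P(1)$ along every sequence of covariances, mandates and means in $\cM$. There is such a sequence, with ESG mandates, along which $\SR(\hw_{\rm PI})\to\psi$ in probability.
\end{theorem}

So the plug-in portfolio always falls short of \eqref{eq:phi} in the worst case, even when $\theta^2\ge gc$ and the block portfolio attains it. \citet{wly} choose $\eta$ by maximizing an estimate of the OOS SR. The following example shows that even perfect tuning of \eqref{eq:ridge} is not minimax.

\begin{proposition}\label{prop:ridge}
Let Assumption \ref{as:1} hold and let $\theta^2<c/9$. There are a finite $\Theta$ and a sequence of covariances, ESG mandates and means in $\cM$ with the following property. The supremum of $\SR(w)$, over all $w\in\cC$ that are multiples of \eqref{eq:ridge} for some $(\eta,\zeta,\xi)$, tends to zero in probability.
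\end{proposition}

If $g^5c<\theta^2<c/9$, the block portfolio earns at least $\theta-\sqrt{g^5c}-o(1)$ in the same markets. This gain depends on the quadratic form of the cap. No comparable gain is available for all mandates.

\begin{theorem}\label{thm:all}
Under Assumptions \ref{as:1}--\ref{as:2}, $V_T(\textup{all mandates})\to\psi_+$. The limit is the same for the family of polyhedral mandates. It is attained by the plug-in portfolio when $\psi>0$ and by cash otherwise.
\end{theorem}

The polyhedral cones in the proof have exponentially many generators. They show what can be guaranteed from convexity alone. Table~\ref{tab:thr} collects the thresholds.

\begin{table}[ht]
\centering
\caption{Critical value of $\theta^2T/p$ for a positive guaranteed limiting SR at every $\Theta$.}\label{tab:thr}
\begin{tabular}{lll}
\toprule
Constraint & Portfolio & Critical value\\
\midrule
ESG level only & \citet{wly}, true $\Sigma$ & $0$\\
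ESG level and variance cap & best rule & $g^5\approx0.090$\\
ESG level and variance cap & \eqref{eq:ridge} with oracle tuning & at least $1/9$\\
ESG level and variance cap & plug-in & $1/4$\\
Arbitrary convex cone & best rule & $1/4$\\
\bottomrule
\end{tabular}
\end{table}

Finally, a guarantee survives when $\Sigma$ is unknown and $c<1$. We do not claim that it is sharp.

\begin{proposition}\label{prop:unknown}
Let Assumption \ref{as:1} hold with $c<1$, let $\cC$ be any known mandate, and let $\mu\in\cM$. Let $\hw$ solve \eqref{eq:pi} with the centered sample covariance in place of $\Sigma$. If $\psi':=\psi\bigl(\theta,\Theta/\sqrt{1-c},\,c/(1-c)\bigr)>0$, then
\[
\SR(\hw)\ge(1-\sqrt c)\,\psi'-o_P(1).
\]
The condition $\psi'>0$ holds for every $\Theta$ when $1/c\ge1+1/(4\theta^2)$.
\end{proposition}

\section{Numerical Illustration}\label{sec:num}

Table~\ref{tab:num} evaluates the limiting formulas as $\Theta\to\infty$. No simulation is involved. At $\theta=\sqrt c/2$, the block portfolio keeps about $89\%$ of the uncapped value, while the plug-in guarantee is zero.

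\begin{table}[ht]
\centering
\caption{Worst-case limiting OOS SR, in units of $\sqrt c$, as $\Theta\to\infty$.}\label{tab:num}
\begin{tabular}{lrrrr}
\toprule
$\theta/\sqrt c$ & $0.25$ & $0.40$ & $0.50$ & $1.00$\\
\midrule
No cap, \eqref{eq:phi} & $0.061$ & $0.149$ & $0.224$ & $0.707$\\
Cap, best rule & $0$ & $0.100$ & $0.200$ & $0.707$\\
Cap, plug-in & $-0.384$ & $-0.145$ & $0$ & $0.647$\\
\bottomrule
\end{tabular}
\end{table}

A zero value does not need an extreme $\Theta$. Taking $\sigma=\sqrt3/2$ and $a=\sqrt c/2$ in \eqref{eq:Gamma} shows that $V_{\rm ESG}=0$ at $\theta=0.23\sqrt c$ and $\Theta=0.65\sqrt c$. For scale, the empirical designs of \citet{wly} use monthly data with $c=2/3$ and $c=2$. The thresholds $\sqrt{g^5c}$ are then monthly Sharpe ratios of $0.245$ and $0.425$. These are worst-case figures, and they do not say that the S\&P 500 is a hard market.

\section{Conclusion}\label{sec:conc}

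In a large Gaussian market with known covariance and ESG moments, a cap on ESG variance can have a statistical cost beyond its effect on the oracle portfolio. We have found the exact worst case of this cost and a rule that attains it. The cost vanishes precisely when $\theta^2/c\ge(\sqrt5-1)/2$, and for small $\theta^2/c$ it can absorb the entire Sharpe ratio. The plug-in portfolio can be improved substantially under ESG mandates. In the worst case over all convex cones, it can be improved only by holding cash. The exact minimax values when $\Sigma$ and $\Omega$ must also be estimated are not determined here.

\appendix

\section{Elementary Facts}

\begin{proof}[Proof of Lemma \ref{lem:canon}]
Consider the form $w\T\Omega w-\delta(w\T\one)^2$ on $\{w\T\tilde s=0\}$. It is nonnegative when $w\T\one=0$ and is negative somewhere, so it has exactly one negative eigenvalue. In a $\Sigma$-orthonormal eigenbasis it is a positive multiple of $-t^2+\sum\omega_iv_i^2$. Let $\cC_+$ be the cone in the statement. On its relative interior the form is negative, so $w\T\one$ has a constant nonzero sign there. Orient $e_0$ to make this sign positive. Then $\cC_+\subset\cC\subset\cC_+\cup(-\cC_+)$. If $w\in\cC\cap(-\cC_+)$, then $w\T\one=0$ and hence $\Omega w=0$. Such a $w$ is in the kernel of the form, so $t=0$ and $w\in\cC_+$.
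\end{proof}

We record some properties of $\ell_c$. With $\kappa=a/\sqrt{a^2+c}$, which increases with $a$,
\begin{equation}\label{eq:ell}
\frac{\ell_c(a)}a=1-\kappa,\qquad a\,\ell_c(a)=\frac{c\kappa^2}{1+\kappa},\qquad \ell_c(a)^2=\frac{c\kappa^2(1-\kappa)}{1+\kappa}.
\end{equation}
So $\ell_c(a)/a$ is decreasing and $a\ell_c(a)$ is strictly increasing. The logarithmic derivative in $\kappa$ of the last expression is $2/\kappa-2/(1-\kappa^2)$, which changes sign at $\kappa=g$. Hence $\ell_c'>0$ on $(0,\sqrt{gc})$, $\ell_c'<0$ afterwards, and $\max\ell_c=\sqrt{g^5c}$. Also $\ell_c'\le1$. Since $\ell_c''(a)=-c(2c-a^2)(a^2+c)^{-5/2}$, the function $\ell_c$ is concave on $[0,\sqrt{gc}]$.

The definition \eqref{eq:Gamma} also makes sense for $\theta=\Theta$. Writing $a=\theta\sigma+\lambda\Delta\bs$ with $\lambda\in[0,1]$ shows that $\Gamma$ is continuous. If $\theta<\theta'$ and $(\sigma,a)$ is feasible for $\theta'$, then $(\sigma,a\theta/\theta')$ is feasible for $\theta$. As $\ell_c(a)/a$ decreases, $\Gamma/\theta$ is nonincreasing in $\theta$. Therefore
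\begin{equation}\label{eq:mono}
\theta\mapsto(\theta-\Gamma(\theta,\Theta,c))_+\quad\text{is nondecreasing on }(0,\Theta].
\end{equation}

\begin{proof}[Proof of Corollary \ref{cor:golden}]
The point $(\sigma,a)=(1,\theta)$ gives $\Gamma\ge\ell_c(\theta)$. Suppose that $\theta^2\ge gc$ and $(\sigma,a)$ is feasible. If $a\ge\theta$, then $\sigma\ell_c(a)\le\ell_c(\theta)$. If $a<\theta$, then $\sigma\ell_c(a)\le a\ell_c(a)/\theta\le\ell_c(\theta)$. This proves (i), and the argument also covers $\Theta=\theta$.

Now suppose that $\theta^2<gc$. The choice $\sigma=\cos\epsilon$, $a=\theta\cos\epsilon+\Delta\sin\epsilon$ gives
\[
\sigma\ell_c(a)=\ell_c(\theta)+\ell_c'(\theta)\Delta\epsilon+O(\epsilon^2),
\]
so $\Gamma>\ell_c(\theta)$. The feasible set grows with $\Theta$, and for each $\sigma<1$ it eventually contains $(\sigma,\sqrt{gc})$. Hence $\Gamma$ increases to $\sqrt{g^5c}$, which gives (ii) and (iii).
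\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:psi}]
On the set $\{G\le0,\ S\le\theta\}$ we have $\theta/\rho-S\le\sqrt c$, so this set is compact. It contains $(\rho_0,\theta\rho_0)$ with $\rho_0=\theta/\sqrt{\theta^2+c}$. So the minimum is attained, and $\psi\le\theta\rho_0=\phi_c(\theta)<\theta$.

Let $\rho$ be a minimizer. Since $G(1,\psi)>0$, we have $\rho<1$. Minimality and continuity give $G(\cdot,\psi)\ge0$, so $G=\partial_\rho G=0$ at $(\rho,\psi)$. Suppose that $\theta\rho\le\psi$, and put $A=\theta/\rho-\psi>0$. The two equations become $A^2=c(1-\rho^2)$ and $A\theta=c\rho^3$. They give $A=\theta(1-\rho^2)/\rho^3>\theta/\rho-\theta\rho$, a contradiction. Thus $\psi<\theta\rho$. In particular, $(\rho_0,\theta\rho_0)$ is not a minimizer, and $\psi<\phi_c(\theta)$.

As $G$ is nonincreasing in $S$, we have $\psi\le0$ if and only if
\[
G(\rho,0)=\frac{\rho^2\Theta^2}{\Delta^2}+\frac{\theta^2}{c\rho^2}-1\le0
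\]
for some $\rho\in(0,1]$. The expression is positive for $\rho\ge1$, and its minimum over $\rho>0$ is $2\theta\Theta/(\Delta\sqrt c)-1$. This gives \eqref{eq:sign}.

Finally, $G$ is nonincreasing in $\Delta$, and $G\le0$ implies $S\ge\theta/\rho-\sqrt{c(1-\rho^2)}$. If this inequality is strict and $\rho<1$, then $G(\rho,S)<0$ for large $\Delta$. The limit follows.
\end{proof}

\section{The Guarantee for the Block Portfolio}\label{app:block}

The key step is that spreading the noise over several blocks cannot cause a larger loss than $\Gamma$, the worst loss from a single block.

\begin{lemma}\label{lem:merge}
Let $(t,q)\in\R\times\R^J$ be a unit vector and let $\|(\mu_0,\nu)\|\le\Theta$. Put $\theta'=t\mu_0+q\T\nu$, and suppose that $\theta'>0$ and $0\le\theta'q_j\le\nu_j$ for all $j$. If $h_j>0$ and $\sum_jh_j\le c$, then
\[
\sum_jq_j\ell_{h_j}(\nu_j)\le\Gamma(\theta',\Theta,c).
\]
\end{lemma}

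\begin{proof}
Put $l_j=\ell_{h_j}(\nu_j)$. We may assume that $l\ne0$. Let $u=l/\|l\|$, $\sigma=q\T u\in[0,1]$ and $a=\nu\T u\ge\theta'\sigma$. The vector $(\mu_0,\nu)-\theta'(t,q)$ is orthogonal to $(t,q)$ and has norm at most $\Delta'=(\Theta^2-\theta'^2)^{1/2}$. Its inner product with $(0,u)$ is $a-\theta'\sigma$, so $a-\theta'\sigma\le\Delta'\bs$. Thus $(\sigma,a)$ is feasible in the definition of $\Gamma(\theta',\Theta,c)$. Since $q\T l=\sigma\|l\|$, it suffices to prove that $\|l\|\le\ell_c(a)$.

For $0<x<b$, the equation $x=\ell_h(b)$ is equivalent to $h=x^2F(b/x)$, where
\[
F(k)=\frac{k^4}{(k-1)^2}-k^2=2k+3+\frac4{k-1}+\frac1{(k-1)^2}.
\]
This function is convex on $(1,\infty)$. Summing over the indices with $\nu_j>0$, we have $\sum u_j^2=1$ and $\sum u_j^2\nu_j/l_j=a/\|l\|$. By Jensen's inequality,
\[
c\ge\sum_j h_j=\|l\|^2\sum_j u_j^2F(\nu_j/l_j)\ge\|l\|^2F(a/\|l\|)=:h .
\]
Hence $\|l\|=\ell_h(a)\le\ell_c(a)$.
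\end{proof}

\begin{proof}[Proof of the guarantee in Theorem \ref{thm:esg}]
Use the coordinates of Lemma~\ref{lem:canon}, and identify $\mu$ with $(\mu_i)_{i=0}^d$, where $\mu_i=e_i\T\mu$. Then $\|\mu\|\le\Theta$. The vectors $y\sim\mathcal N(\mu,I/T_1)$ and $y'\sim\mathcal N(\mu,I/T_2)$ are independent. Put $\nu_j=\|\mu_{I_j}\|$, $h_j=|I_j|/T_1$ and $c_1=p/T_1$, so that $\sum h_j\le c_1\to c$.

\emph{Step 1: rounding the cone.} Let $\mathcal D=\{(t,q):t\ge(\sum_j(j/n)^2q_j^2)^{1/2}\}$, and write $\Pi_{\mathcal D}(\mu_0,\nu)=\theta'(t,q)$ with $(t,q)$ a unit vector. Clipping a coordinate to $[0,\nu_j]$ keeps a point in $\mathcal D$, so $0\le\theta'q_j\le\nu_j$.

Let $(t^*,v^*)\in\cC$ be a unit vector with SR at least $\theta$, and put $q_j^*=\|v^*_{I_j}\|$. By the triangle inequality, $(t^*+1/n,q^*)\in\mathcal D$. The part of $v^*$ outside the blocks has norm at most $1/n$, because $\sqrt{\omega_i}\ge n$ there. Therefore
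\[
\theta'\ge\frac{\theta-2\Theta/n}{1+1/n}\ge\theta-\frac{3\Theta}n .
\]

\emph{Step 2: one block.} We claim that
\begin{equation}\label{eq:oneblock}
\E\frac{\mu_{I_j}\T y_{I_j}}{\|y_{I_j}\|}\ge\phi_{h_j}(\nu_j)-T_1^{-1/2}.
\end{equation}
This is trivial if $\nu_j=0$. Otherwise let $R=\|y_{I_j}\|$ and $X=\mu_{I_j}\T y_{I_j}/\nu_j\sim\mathcal N(\nu_j,1/T_1)$. As $|X|\le R$, we have $\nu_jX/R\ge X^2/R-|X-\nu_j|$. The Cauchy--Schwarz inequality gives
\[
\nu_j^2\le(\E|X|)^2\le\E(X^2/R)\,\E R\le\E(X^2/R)\sqrt{\nu_j^2+h_j},
\]
and \eqref{eq:oneblock} follows.

\emph{Step 3: a comparison portfolio.} Let $\tilde w$ have coordinate $t$ on $e_0$, coordinates $q_jy_{I_j}/\|y_{I_j}\|$ on each $I_j$, and zeros elsewhere. It is a unit vector in $\mathcal V\cap\cC$. Since $\sum q_j\le n$, \eqref{eq:oneblock} and Lemma~\ref{lem:merge} give
\begin{equation}\label{eq:comp}
\E\,\mu\T\tilde w\ge\theta'-\sum_jq_j\ell_{h_j}(\nu_j)-\frac n{\sqrt{T_1}}\ge\theta'-\Gamma(\theta',\Theta,c_1)-\frac n{\sqrt{T_1}} .
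\end{equation}

\emph{Step 4: the second subsample.} The portfolio $\hw_{\rm B}$ maximizes $w\T y'$ over the unit ball of $\mathcal V\cap\cC$, and $\SR(\hw_{\rm B})=\mu\T\hw_{\rm B}$. For $w\in\{\tilde w,0\}$ it follows that
\[
\SR(\hw_{\rm B})\ge w\T y'-\|\Pi_{\mathcal V}(y'-\mu)\|.
\]
Both $w$ and $\mathcal V$ are independent of $y'$, and the last norm has mean at most $\sqrt{(n^2+1)/T_2}=O(T^{-1/5})$. Hence
\[
\E\,\SR(\hw_{\rm B})\ge\bigl(\theta'-\Gamma(\theta',\Theta,c_1)\bigr)_+-O(T^{-1/5}).
\]
By Step 1, \eqref{eq:mono} and the continuity of $\Gamma$, this is at least $V_{\rm ESG}-o(1)$, uniformly.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:central}]
By \eqref{eq:comp}, Step 4 and the monotonicity of $\phi_c$, it suffices to show that $\sum q_j\ell_{h_j}(\nu_j)\le\ell_{c_1}(\theta')$. If $\theta'^2\ge gc_1$, this follows from Lemma~\ref{lem:merge} and the proof of Corollary~\ref{cor:golden}(i).

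Otherwise let $\alpha a+\beta$ be the tangent to $\ell_{c_1}$ at $\theta'$. The function $\ell_{c_1}$ vanishes at zero and is concave up to its maximum. So $\alpha,\beta\ge0$, and the tangent dominates $\ell_{c_1}$ on $[0,\infty)$. By scaling, $\ell_h(a)\le\alpha a+\beta\sqrt{h/c_1}$. Since $\mu_0\ge0$, we have $q\T\nu=\theta'-t\mu_0\le\theta'$. Consequently,
\[
\sum_jq_j\ell_{h_j}(\nu_j)\le\alpha\,q\T\nu+\beta\sum_jq_j\sqrt{h_j/c_1}\le\alpha\theta'+\beta=\ell_{c_1}(\theta').\qedhere
\]
\end{proof}

\section{The Guarantee for the Plug-in Portfolio}

\begin{lemma}\label{lem:pi}
Let $\cC$ be a closed convex cone, $w^*\in\cC$ a unit vector, and $\mu,z$ vectors, all possibly random and indexed by $T$. Suppose that
\[
\mu\T w^*\ge\theta-o_P(1),\qquad\|\mu\|\le\Theta+o_P(1),\qquad\|z\|^2=c+o_P(1),
\]
and that $z\T w^*$ and $z\T\mu$ are $o_P(1)$. Then the unit vector $\hw$ along $\Pi_\cC(\mu+z)$ exists with probability tending to one, and $\mu\T\hw\ge\psi-o_P(1)$.
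\end{lemma}

\begin{proof}
Put $y=\mu+z$ and $L=\|\Pi_\cC y\|$. Then $L\ge y\T w^*\ge\theta-o_P(1)$, so $\hw$ exists with probability tending to one. Let $\rho=\hw\T w^*$ and $S=\mu\T\hw$. The projection inequality gives $L\rho\ge y\T w^*$. Since $L\le\Theta+\sqrt c+o_P(1)$, the pair $(\rho,S)$ lies in a fixed compact subset of $(0,1]\times\R$ with probability tending to one.

Let $u=\hw-\rho w^*$ and $b=\mu-(\mu\T w^*)w^*$. Then $\|u\|^2=1-\rho^2$, $\|b\|^2\le\Delta^2+o_P(1)$ and $b\T z=o_P(1)$. From $S=\rho\,\mu\T w^*+b\T u$ and $S=L-z\T\hw$ we obtain
\[
\theta\rho-S\le-b\T u+o_P(1),\qquad\theta/\rho-S\le z\T u+o_P(1).
\]
Multiply these inequalities by $\alpha=(\theta\rho-S)_+/\Delta^2$ and $\beta=(\theta/\rho-S)_+/c$, respectively, and add. With $A=\alpha^2\Delta^2+\beta^2c$, this gives
\[
A\le\|u\|\,\|\beta z-\alpha b\|+o_P(1)\le\tfrac12(1-\rho^2+A)+o_P(1).
\]
Thus $G(\rho,S)=A-(1-\rho^2)\le o_P(1)$. For any $\epsilon>0$, the continuous function $G$ is bounded below by a positive constant on the part of the compact set where $S\le\psi-\epsilon$. The claim follows.
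\end{proof}

The guarantee in Theorem~\ref{thm:pi} is now immediate. Change coordinates so that $\Sigma=I$. Then $\hw_{\rm PI}=\Pi_\cC\hmu/\gamma$, and Lemma~\ref{lem:pi} applies with $z=\hmu-\mu$ and $w^*$ the oracle portfolio. Since $|\SR|\le\Theta$ and the sequence of markets is arbitrary, we also have $\E\,\SR(\hw_{\rm PI})\ge\psi-o(1)$ uniformly. This proves the attainability part of Theorem~\ref{thm:all}.

\begin{proof}[Proof of Proposition \ref{prop:unknown}]
Again take $\Sigma=I$ and $z=\hmu-\mu$. The sample covariance $\widehat\Sigma$, with divisor $T-1$, is independent of $z$. For a fixed unit vector $u$,
\[
(T-1)\,u\T\widehat\Sigma u\sim\chi^2_{T-1},\qquad (T-1)/(u\T\widehat\Sigma^{-1}u)\sim\chi^2_{T-p}
\]
\citep[Section 3.2]{muirhead}. Apply the second law, conditionally on $z$, to the directions of $\mu$, $z$ and $\mu+z$. By polarization, the Gram matrix of $\widehat\Sigma^{-1/2}\mu$ and $\widehat\Sigma^{-1/2}z$ is $(1-c)^{-1}\operatorname{diag}(\|\mu\|^2,c)+o_P(1)$. The first law gives $\|\widehat\Sigma^{1/2}w^*\|\to1$ in probability.

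So Lemma~\ref{lem:pi} applies to these two vectors, the cone $\widehat\Sigma^{1/2}\cC$ and the unit vector along $\widehat\Sigma^{1/2}w^*$. It gives $\mu\T\hw/(\hw\T\widehat\Sigma\hw)^{1/2}\ge\psi'-o_P(1)$. The SR bound follows because the smallest eigenvalue of $\widehat\Sigma$ tends to $(1-\sqrt c)^2$ \citep{silverstein}. The last assertion follows from \eqref{eq:sign}.
\end{proof}

\section{Impossibility Results}\label{app:lower}

All our examples use the following \emph{test market}. Let $\Sigma=I_p+(1-1/p)\one\one\T$, and let $\tilde s$ be a unit vector orthogonal to $\one$. Identify $\{\one,\tilde s\}^\perp$ with $\R^d$, where $d=p-2$. A portfolio that meets the level constraint has the form $w=t\one/p+v$ with $v\in\R^d$, and we write $w=(t,v)$. For $\mu=\mu_0\one+m$ with $m\in\R^d$,
\[
w\T\one=t,\quad w\T\Sigma w=t^2+\|v\|^2,\quad w\T\mu=\mu_0t+m\T v,\quad\mu\T\Sigma^{-1}\mu=\mu_0^2+\|m\|^2 .
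\]
For fixed $\mu_0$, a sufficient statistic for $m$ is the $\R^d$-component of $\hmu$. It equals $y=m+z$ with $z\sim\mathcal N(0,I_d/T)$. Put $\hy=y/\|y\|$.

\begin{lemma}\label{lem:bayes}
Fix $\sigma\in(0,1)$, $a>0$ and $\tau\in(0,1]$. Put
\[
\kappa=\frac a{\sqrt{a^2+c}},\qquad u^\circ=(\bs,\sigma\tau),\qquad S=\frac{\theta-a\sigma(1-\kappa\tau)}{\|u^\circ\|},
\]
and suppose that
\begin{equation}\label{eq:cond}
(a-\theta\sigma)^2\le\Delta^2\bs^2,\qquad a\kappa\ge S_+\sigma\tau/\|u^\circ\| .
\end{equation}
Let $K$ be a random compact convex subset of the unit ball of $\R^d$, and let $x\in K$ be a random unit vector, with $(K,x)$ independent of $z$. Suppose that, for $y=ax+z$,
\begin{equation}\label{eq:post}
\E\bigl\|\E[x\mid y,K]-\kappa\hy\bigr\|\to0,\qquad\E\Bigl(\max_{v\in K}v\T\hy-\tau\Bigr)_+\to0 .
\end{equation}
Then there is a sequence of realizations of $K$ such that, under the mandate $\cC_K=\{\lambda(\bs,\sigma v):\lambda\ge0,\ v\in K\}$,
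\[
\sup_{\hw}\inf_{\mu\in\cM}\E\,\SR(\hw)\le S_++o(1).
\]
\end{lemma}

\begin{proof}
Take $\mu_0=(\theta-a\sigma)/\bs$ and $m=ax$. The portfolio $(\bs,\sigma x)\in\cC_K$ has SR $\theta$. Also $\mu_0^2+a^2=\theta^2+(a-\theta\sigma)^2/\bs^2\le\Theta^2$. So $\mu\in\cM$.

Let $\bar\mu=(\mu_0,a\kappa)$ and $b=\bar\mu-S_+u^\circ/\|u^\circ\|\in\R^2$. Since $\bar\mu\T u^\circ=S\|u^\circ\|$, we have $b\T u^\circ\le0$. By \eqref{eq:cond}, $0\le b_2\le a$. For $w=(\bs,\sigma v)$ with $v\in K$, put $u=(\bs,\sigma v\T\hy)$. Then $\bs\le\|u\|\le(w\T\Sigma w)^{1/2}$, and
\[
\bar\mu\T u\le S_+\|u\|+b\T u^\circ+b_2\sigma(v\T\hy-\tau)\le S_+\|u\|+a(v\T\hy-\tau)_+ .
\]
The posterior mean of $w\T\mu$ is $\bar\mu\T u+a\sigma v\T(\E[x\mid y,K]-\kappa\hy)$. Thus, simultaneously for all $w\in\cC_K$,
\[
\E[\SR(w)\mid y,K]\le S_++\frac a{\bs}\Bigl\{\Bigl(\max_{v\in K}v\T\hy-\tau\Bigr)_++\bigl\|\E[x\mid y,K]-\kappa\hy\bigr\|\Bigr\}.
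\]
The error term has mean $o(1)$ and does not depend on the rule. Choose a realization of $K$ for which its conditional mean is no larger than its mean. The infimum over $\cM$ is at most the average under the law of $\mu$ given $K$.
\end{proof}

\begin{proof}[Proof of the converse in Theorem \ref{thm:esg}]
Let $K$ be the unit ball, let $x$ be uniform on the sphere, and let $\tau=1$. Then $\cC_K$ is the ESG mandate with $\Omega=I_p$ and $\delta=1/p+\sigma^2/\bs^2$. By symmetry, $\E[x\mid y]=\E[x\T\hy\mid y]\,\hy$, and $x\T\hy\to\kappa$ in $L^1$. So \eqref{eq:post} holds. Here $S=\theta-\sigma\ell_c(a)$, and \eqref{eq:cond} follows from
\begin{equation}\label{eq:ballcond}
\bs^2\ell_c(a)\le a-\theta\sigma\le\Delta\bs .
\end{equation}
It remains to find pairs that satisfy \eqref{eq:ballcond} and have $\sigma\ell_c(a)$ arbitrarily close to $\Gamma$.

Let $(\sigma,a)$ attain \eqref{eq:Gamma}. Both coordinates are positive. If $\sigma=1$, use instead the pairs $(\sigma,\theta\sigma+\Delta\bs)$ with $\sigma\uparrow1$. They eventually satisfy \eqref{eq:ballcond}, and their values tend to $\Gamma$.

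Suppose that $\sigma<1$. Then $a>\theta\sigma$, because $\sigma\ell_c(\theta\sigma)<\ell_c(\theta)$ by \eqref{eq:ell}. The maximizer is not interior, since the objective increases with $\sigma$. So $a=\theta\sigma+\Delta\bs$. As $a$ can be decreased, $\ell_c'(a)\ge0$. Stationarity along the boundary gives
\[
\ell_c(a)+\sigma\ell_c'(a)(\theta-\Delta\sigma/\bs)=0 .
\]
Hence $\bs\ell_c(a)\le\ell_c'(a)\Delta\sigma^2\le\Delta$, which is \eqref{eq:ballcond}.
\end{proof}

For Theorem~\ref{thm:all}, we replace the ball by a much smaller set that leaves the posterior mean asymptotically unchanged.

\begin{lemma}\label{lem:code}
For every $a>0$, there are random polytopes $K$ and random unit vectors $x\in K$ that satisfy \eqref{eq:post} with $\tau=\kappa$.
\end{lemma}

\begin{proof}
The projection of a uniform unit vector of $\R^d$ onto a fixed plane has length greater than $u$ with probability $B(u)=(1-u^2)^{(d-2)/2}$. Its direction is uniform and independent of its length. Put
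\[
\kappa_T=\frac a{\sqrt{a^2+d/T}},\qquad\epsilon=d^{-1/4},\qquad N=\lceil1/B(\kappa_T+2\epsilon)\rceil .
\]
Near $\kappa$, the derivative of $\log B$ is at most a negative constant times $d$. So $NB(\kappa_T+3\epsilon)\to0$ and $(N-1)\,\epsilon\,B(\kappa_T+\epsilon)\to\infty$.

Let $X=(x_1,\dots,x_N)$ consist of independent uniform unit vectors, and let $K$ be their convex hull. Let $J$ be an independent uniform index, and set $x=x_J$. The $x_j$ are the vertices of $K$, so $\bar x:=\E[x\mid y,K]=\E[x\mid y,X]$. We have $x\T\hy=\kappa_T+O_P(d^{-1/2})$.

Let $P$ be the projection onto the plane spanned by $x$ and $y$. Given $(J,x,y)$, the other $x_j$ are still independent and uniform. Therefore, with probability tending to one:
\begin{enumerate}
\item[(a)] $\|Px_j\|\le\kappa_T+3\epsilon$ for all $j\ne J$;
\item[(b)] for some $j\ne J$, the vector $Px_j$ has length above $\kappa_T+\epsilon$ and makes an angle at most $\epsilon$ with $\hy$, so that $x_j\T\hy\ge(\kappa_T+\epsilon)\cos\epsilon>x\T\hy$.
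\end{enumerate}
Property (a) and bounded convergence give the second part of \eqref{eq:post}.

For the first part, draw $J'$ from the posterior of $J$ given $(y,X)$, conditionally independently of $J$. The posterior mode is the index that maximizes $x_j\T\hy$. The probability that $J'=J$ is at most the probability that $J$ is the mode, and this tends to zero by (b). Moreover, $(J',y,X)$ has the same law as $(J,y,X)$, so $x_{J'}\T\hy\to\kappa$ in probability. Together with (a), this gives
\[
\|Px_{J'}-\kappa\hy\|^2=\|Px_{J'}\|^2-2\kappa\,x_{J'}\T\hy+\kappa^2\to0
\]
in probability. Hence $x\T x_{J'}=x\T Px_{J'}\to\kappa^2$ in probability. By bounded convergence, $\E\|\bar x\|^2=\E\,x\T x_{J'}\to\kappa^2$ and $\E\,\bar x\T\hy\to\kappa$. So $\E\|\bar x-\kappa\hy\|^2\to0$.
\end{proof}

\begin{proof}[Proof of the converse in Theorem \ref{thm:all}]
Let $\rho$ be a minimizer in \eqref{eq:psi}. By Lemma~\ref{lem:psi}, $\rho<1$, $G(\rho,\psi_+)\le0$ and $\psi_+<\theta\rho$. Put $D=\theta-\rho\psi_+>0$. Multiplying the inequality $G\le0$ by $\rho^2$ gives
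\begin{equation}\label{eq:Gineq}
0<\frac{\rho^2(\theta\rho-\psi_+)^2}{\Delta^2}\le\rho^2(1-\rho^2)-\frac{D^2}c .
\end{equation}
So $\kappa:=D/\sqrt{c(1-\rho^2)}$ lies in $(0,\rho)$. Define
\[
a=\frac{\sqrt c\,\kappa}{\sqrt{1-\kappa^2}},\qquad\sigma^2=\frac{1-\rho^2}{1-\kappa^2}<1,\qquad\tau=\kappa .
\]
Then $\kappa=a/\sqrt{a^2+c}$, $\|u^\circ\|=\rho$ and $a\sigma(1-\kappa^2)=D$. Hence $S=\psi_+$ in Lemma~\ref{lem:bayes}. Also
\[
\frac a\sigma-\theta=\frac D{1-\rho^2}-\theta=\frac{\rho(\theta\rho-\psi_+)}{1-\rho^2}>0 .
\]
Thus $a/\sigma>\theta>\psi_+/\rho$, which gives the second condition in \eqref{eq:cond}. Since $\sigma^2/\bs^2=(1-\rho^2)/(\rho^2-\kappa^2)$, inequality \eqref{eq:Gineq} gives the first:
\[
\frac{(a-\theta\sigma)^2}{\bs^2}=\frac{\rho^2(\theta\rho-\psi_+)^2}{\rho^2(1-\rho^2)-D^2/c}\le\Delta^2 .
\]
Lemmas \ref{lem:bayes} and \ref{lem:code} now give polyhedral mandates whose minimax value is at most $\psi_++o(1)$.
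\end{proof}

\section{Hard Markets for the Plug-in and Tuned Portfolios}

Both examples use the test market of Appendix~\ref{app:lower}, with $\Omega\one=\Omega\tilde s=0$.

\begin{proof}[Proof of sharpness in Theorem \ref{thm:pi}]
Let $\rho$ be a minimizer in \eqref{eq:psi}, and put $\alpha=(\theta\rho-\psi)/\Delta$ and $\beta=(\theta/\rho-\psi)/\sqrt c$. By Lemma~\ref{lem:psi}, both are positive and $u=(\alpha,\rho,\beta)$ is a unit vector.

Write $v=(v_1,v_2)\in\R\times\R^{d-1}$. Let $\Omega$ be the projection onto the $v_2$ coordinates and let $\delta=\beta^2/\alpha^2$, so that $\cC=\{\alpha\|v_2\|\le\beta t\}$. Take $\mu_0=-\Delta$ and $m=(\theta,0)$. Then $\mu\in\cM$.

By rotational symmetry in $v_2$, the plug-in portfolio is obtained by projecting a three-dimensional vector onto the cone $\{(t,v_1,r):\alpha|r|\le\beta t\}$. That vector tends in probability to $y_\infty=(-\Delta,\theta,\sqrt c)$. Now $y_\infty\T u=\theta/\rho$. So the residual $y_\infty-(\theta/\rho)u$ is orthogonal to $u$. Its second coordinate is zero and its first is negative, so it is a positive multiple of $(-\beta,0,\alpha)$. That vector has a nonpositive inner product with every point of the cone. Hence $y_\infty$ projects to $(\theta/\rho)u$. By continuity of the projection, the SR tends in probability to $-\Delta\alpha+\theta\rho=\psi$.
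\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ridge}]
Fix constants $M>0$, $W\ge4$ and $\delta>0$. Put $c'=36+252/(M+1)$ and $\lambda=\sqrt{c/c'}$. On $\R^d$ take
\[
\Omega=\operatorname{diag}(1,W,4,\dots,4),\qquad m=\lambda(3,\sqrt{MW},0,\dots,0),
\]
and let $\mu_0=-\lambda\sqrt{(M+1)\delta}$. Every $w=(t,v)\in\cC$ satisfies
\begin{equation}\label{eq:net}
w\T\mu\le m\T v-\lambda\sqrt{(M+1)\,v\T\Omega v},
\end{equation}
with equality when the cap binds. For $v=(1,\sqrt{M/W},0,\dots,0)$ and a binding cap, the mean is $2\lambda$ and the variance is $1+M/W+(M+1)/\delta$. As $M\to\infty$, $2\lambda\to\sqrt c/3>\theta$. So we can choose $M$, and then $W$ and $\delta$, to make $\theta_\cC(\mu)\ge\theta$. Then $\mu\in\cM$ for some finite $\Theta$.

The $v$-component of \eqref{eq:ridge} is proportional to $v_\eta=(1+\eta)(I+\eta\Omega)^{-1}y$. Each coordinate of $y$ is multiplied here by a number in $[1/W,1]$. So $m\T v_\eta$ and $v_\eta\T\Omega v_\eta$ converge in probability, uniformly in $\eta\ge0$, and $\|v_\eta\|\ge|y_1|\to3\lambda$. With probability tending to one, $m\T v_\eta>0$ for all $\eta$, so compliant negative multiples have negative mean. It therefore suffices to show that the limit of the right side of \eqref{eq:net} at $v_\eta$ is nonpositive. By continuity we may assume that $\eta>0$.

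Put $B=1+1/\eta$ and $k=W/(W+1/\eta)$. For $v=\lambda^{-1}(\Omega+I/\eta)^{-1}y$, which is a positive multiple of $v_\eta$,
\[
m\T v\to\lambda\Bigl(\frac9B+Mk\Bigr),\qquad v\T\Omega v\to\frac9{B^2}+Mk^2+\frac{4c'}{(B+3)^2}.
\]
Use the identity $(A+Mk)^2/(M+1)=A^2+Mk^2-\frac M{M+1}(A-k)^2$ with $A=9/B$. The required inequality becomes
\begin{equation}\label{eq:need}
\frac{72}{B^2}-\frac M{M+1}\Bigl(\frac9B-k\Bigr)^2\le\frac{4c'}{(B+3)^2}.
\end{equation}
We first show that
\begin{equation}\label{eq:quartic}
\frac{72}{B^2}-\Bigl(\frac9B-k\Bigr)^2\le\frac{144}{(B+3)^2}.
\end{equation}
For $B\ge9$ this follows from $(B+3)^2\le2B^2$. For $B<9$ we have $k\le1<9/B$, so it follows from
\[
\frac{144}{(B+3)^2}-\frac{72-(9-B)^2}{B^2}=\frac{(B-3)^4}{B^2(B+3)^2}\ge0 .
\]
Since $B\ge1$, we also have $72/B^2\le1152/(B+3)^2$. Average \eqref{eq:quartic} and this inequality with weights $M/(M+1)$ and $1/(M+1)$. Because $(144M+1152)/(M+1)=4c'$, the result is \eqref{eq:need}.
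\end{proof}

\begin{thebibliography}{99}

\bibitem[Ao et~al.(2019)]{ao}
Ao, M., Li, Y. and Zheng, X. (2019). Approaching mean-variance efficiency for large portfolios. \emph{Review of Financial Studies} 32, 2890--2919.

\bibitem[Da et~al.(2024)]{dnx}
Da, R., Nagel, S. and Xiu, D. (2024). The statistical limit of arbitrage. NBER working paper.

\bibitem[DeMiguel et~al.(2009)]{demiguel}
DeMiguel, V., Garlappi, L., Nogales, F.~J. and Uppal, R. (2009). A generalized approach to portfolio optimization: Improving performance by constraining portfolio norms. \emph{Management Science} 55, 798--812.

\bibitem[Deng et~al.(2026)]{deng}
Deng, Y., Gao, J. and Wang, W. (2026). On reference-regulated multiperiod mean-variance portfolio optimization in high dimensions. arXiv:2606.13697.

\bibitem[Efromovich and Pinsker(1984)]{ep}
Efromovich, S.~Yu. and Pinsker, M.~S. (1984). A learning algorithm for nonparametric filtering. \emph{Automation and Remote Control} 45, 1434--1440.

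\bibitem[Fan et~al.(2012)]{fzy}
Fan, J., Zhang, J. and Yu, K. (2012). Vast portfolio selection with gross-exposure constraints. \emph{Journal of the American Statistical Association} 107, 592--606.

\bibitem[Gupta and Rusmevichientong(2021)]{gr}
Gupta, V. and Rusmevichientong, P. (2021). Small-data, large-scale linear optimization with uncertain objectives. \emph{Management Science} 67, 220--241.

\bibitem[Jagannathan and Ma(2003)]{jm}
Jagannathan, R. and Ma, T. (2003). Risk reduction in large portfolios: Why imposing the wrong constraints helps. \emph{Journal of Finance} 58, 1651--1683.

\bibitem[Kan and Zhou(2007)]{kz}
Kan, R. and Zhou, G. (2007). Optimal portfolio choice with parameter uncertainty. \emph{Journal of Financial and Quantitative Analysis} 42, 621--656.

\bibitem[Markowitz(1952)]{markowitz}
Markowitz, H. (1952). Portfolio selection. \emph{Journal of Finance} 7, 77--91.

\bibitem[Meng et~al.(2025)]{meng}
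Meng, X., Cao, Y. and Wang, W. (2025). Estimation of out-of-sample Sharpe ratio for high dimensional portfolio optimization. \emph{Journal of the American Statistical Association}.

\bibitem[Merhav et~al.(2010)]{mgs}
Merhav, N., Guo, D. and Shamai, S. (2010). Statistical physics of signal estimation in Gaussian noise: Theory and examples of phase transitions. \emph{IEEE Transactions on Information Theory} 56, 1400--1416.

\bibitem[Muirhead(1982)]{muirhead}
Muirhead, R.~J. (1982). \emph{Aspects of Multivariate Statistical Theory}. Wiley.

\bibitem[Pedersen et~al.(2021)]{pedersen}
Pedersen, L.~H., Fitzgibbons, S. and Pomorski, L. (2021). Responsible investing: The ESG-efficient frontier. \emph{Journal of Financial Economics} 142, 572--597.

\bibitem[Shannon(1959)]{shannon}
Shannon, C.~E. (1959). Probability of error for optimal codes in a Gaussian channel. \emph{Bell System Technical Journal} 38, 611--656.

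\bibitem[Silverstein(1985)]{silverstein}
Silverstein, J.~W. (1985). The smallest eigenvalue of a large dimensional Wishart matrix. \emph{Annals of Probability} 13, 1364--1368.

\bibitem[Wu et~al.(2026)]{wly}
Wu, R., Lu, Y. and Yang, Y. (2026). Sustainable investment: ESG impacts on large portfolio. arXiv:2602.14439.

\bibitem[Yang and Yuan(2026)]{yy}
Yang, H. and Yuan, M. (2026). Geometry, local minimax risk, and the limits of sample average approximation in linear stochastic optimization. arXiv:2611.25007.

\end{thebibliography}

\end{document}
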